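# Smallest Regular Complementarity Reformulations of Strongly Monotone Variational Inequalities with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jian, Mo and Li rewrite a strongly monotone variational inequality over a box in $\mathbb R^n$ as a complementarity system of size $n+s$, where $s$ counts the variables with two finite bounds. We ask how small such a system can be. We allow arbitrary $C^1$ functions of $x$, $F(x)$ and auxiliary variables, and call a reformulation *faithful* if it is exact with unique auxiliary variables, strongly regular at solutions, and strictly complementary at interior solutions. The main results are as follows: (a) one auxiliary variable can replace all $s$, through a faithful polynomial reformulation of size $n+1$ with the same continuation path; (b) no faithful reformulation is smaller when $s\ge1$ and no variable is free; (c) every simple polytope has a faithful reformulation of size $2n$, whatever its number of facets; (d) if a closed convex set with interior has a faithful reformulation whose smoothed Jacobian is nonsingular everywhere for every strongly monotone $F$, then the set is a polyhedron and every facet costs one equation. For a box the least size in (d) is exactly $n+s$.

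**Mathematics Subject Classifications.** 90C33, 65K05, 52B11.

**Key words:** Box constraints, complementarity reformulations, continuation algorithms, lower bounds, variational inequalities.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be a closed convex set with nonempty interior, and let $F:\mathbb R^n\to\mathbb R^n$. We consider the problem of finding $x^*$ with

$$\mathrm{VIP}(C,F)\qquad x^*\in C,\quad F(x^*)^T(x-x^*)\ge0,\quad\forall x\in C. \tag{1.1}$$

Our main case is a box $C=X=[l,u]$, with $-\infty\le l_i<u_i\le+\infty$. Let $P$ be the set of indices with two finite bounds, $Q$ the set of indices with none, and $s=|P|$.

A common approach replaces (1.1) by a complementarity system

$$G(x,F(x),y)\ge0,\quad H(x,F(x),y)\ge0,\quad G^TH=0, \tag{1.2}$$

where $y\in\mathbb R^k$ and $G,H$ have $N=n+k$ components. A plain equation $E=0$ is represented by the pair $(1,E)$. Any complementarity function can then be applied to the pairs $(G_j,H_j)$. Continuation methods [5, 12] use the Chen–Harker–Kanzow function $\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu}$ and solve

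$$\Phi(x,y,\mu)=\big(\phi(G_j,H_j,\mu),\ j=1,\dots,N\big)=0 \tag{1.3}$$

for decreasing $\mu>0$.

Jian, Mo and Li [11] reduced the KKT system of the box problem to size $n+s$ by using the pairs

$$(x_i-l_i,\ F_i(x)+y_i),\qquad(u_i-x_i,\ y_i),\qquad i\in P. \tag{1.4}$$

They proved that their system is equivalent to (1.1), that its Jacobian is nonsingular at every point when $\mu>0$, and that the inverse Jacobians stay bounded near a strictly complementary solution. It is natural to ask whether the reduction can be continued, and which of these properties needs the remaining $s$ variables.

Several related constructions are known. Functions designed for two-sided bounds give systems of $n$ equations [3, 6]. These are not of the form (1.2), and our lower bounds do not concern them. Nie [13] expresses multipliers as polynomials in $x$ and the gradient, but keeps the stationarity equations, so the resulting system is overdetermined. Averkov and Henk [1] describe a simple $n$-polytope by $n$ polynomial inequalities; their result concerns the set rather than a regular description of its normal cones. We know of no earlier regular system (1.2) for boxes of size below $n+s$, and of no earlier lower bound for nonlinear $G,H$.

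We show that equivalence, stability and the continuation path need only one auxiliary variable, whereas adding nonsingularity at every point requires all $s$. Section 2 states the requirements precisely. Section 3 gives the system of size $n+1$, and Section 4 determines the least size for every box. Section 5 treats simple polytopes. Section 6 proves the lower bound under global nonsingularity, and Section 7 contains some remarks.

We use the following notation. The cone of inner normals is

$$\mathcal N(x)=\{f:\ f^T(x'-x)\ge0,\ \forall x'\in C\}\ \text{ for }x\in C,\qquad \mathcal N(x)=\emptyset\ \text{ for }x\notin C.$$

The argument of $G,H$ is $z=(x,f,y)$. Given a direction $dz=(dx,df,dy)$, we write $dG=G'(z)\,dz$, and likewise for other functions. Positive definite matrices need not be symmetric.

## 2. Faithful Reformulations

**ASSUMPTION A.** $F$ is continuously differentiable and strongly monotone on $\mathbb R^n$.

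A *reformulation of size* $N=n+k$ for $C$ is a pair of $C^1$ maps $G,H:\mathbb R^{2n+k}\to\mathbb R^N$ that do not depend on $F$. A point $z$ is *complementary* if $\min(G(z),H(z))=0$. We put $G_F(x,y)=G(x,F(x),y)$ and define $H_F$ similarly.

**DEFINITION.** A reformulation is *faithful* if it satisfies the following three conditions.

(F1) For each $(x,f)$ there is at most one $y$ such that $(x,f,y)$ is complementary, and there is one if and only if $f\in\mathcal N(x)$.

(F2) For each $F$ satisfying Assumption A, the matrix $DG_F'+(I-D)H_F'$ is nonsingular at the solution of (1.2), for every diagonal $D$ with $0\le D\le I$, $DG_F=0$ and $(I-D)H_F=0$.

(F3) $G(z)+H(z)>0$ at each complementary point with $x\in\operatorname{int}C$.

A reformulation is *globally nonsingular* if the Jacobian of $\Phi$ with respect to $(x,y)$ is nonsingular for all $(x,y)$, all $\mu>0$ and all $F$ satisfying Assumption A.

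Condition (F2) is the usual matrix form of strong regularity [14]. Condition (F3) says that no pair is degenerate when no constraint is active. Replacing $\phi(1,E,\mu)$ by $E$ only rescales a row of the Jacobian, so plain equations may be left unsmoothed.

Call a direction $dz$ *critical* at $z$ if

$$d(G_jH_j)=0,\qquad dG_j\,dH_j\le0,\qquad j=1,\dots,N. \tag{2.1}$$

**LEMMA 1.** (i) *Condition (F2) holds if and only if, at every complementary point, every nonzero critical direction satisfies*

$$(dx,df)\ne0,\qquad dx^Tdf\le0. \tag{2.2}$$

(ii) *Suppose that (F2) and Assumption A hold and that $(x^*,y^*)$ solves (1.2). Then the Jacobian of $\Phi$ has a uniformly bounded inverse for $(x,y)$ near $(x^*,y^*)$ and small $\mu>0$.*

*Proof.* (i) A vector $(dx,dy)$ is annihilated by one of the matrices in (F2) exactly when $(dx,F'(x)dx,dy)$ is critical. Assumption A makes $F'(x)$ positive definite. Conversely, any value $f$ and any positive definite derivative $M$ are attained by $F(x')=f+M(x'-x)$. Finally, $df=M\,dx$ for some positive definite $M$ if and only if $dx=df=0$ or $dx^Tdf>0$. In the second case one can take the symmetric matrix

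$$M=I-\frac{dx\,dx^T}{dx^Tdx}+\frac{df\,df^T}{dx^Tdf}. \tag{2.3}$$

(ii) The partial derivatives $\phi_a,\phi_b$ are positive and sum to 2. Hence the Jacobian is $2(DG_F'+(I-D)H_F')$ with $0<D<I$. As $(x,y,\mu)\to(x^*,y^*,0)$, every limit of these $D$ is allowed in (F2). The claim follows by compactness. □

## 3. A Continuation System with One Auxiliary Variable

Let $C=X$ and $P=\{1,\dots,s\}$ with $s\ge1$. For $i\notin P$ we use the usual pair $(G_i,H_i)$. It is $(x_i-l_i,f_i)$ if only $l_i$ is finite, $(u_i-x_i,-f_i)$ if only $u_i$ is finite, and $(1,f_i)$ if $i\in Q$. For $i\in P$ put

$$\xi_i=\frac{2x_i-l_i-u_i}{u_i-l_i},\qquad\eta_i=-\frac{u_i-l_i}{4}f_i .$$

Fix any polynomial $\theta$, for instance $\theta=0$, and let $\pi(t)=1+t+(1-t^2)\theta(t)$. Starting from $w_0=y\in\mathbb R$, define for $i=1,\dots,s$

$$\begin{aligned}
G_i&=1-\xi_i^2, & r_i&=G_i\eta_i-\xi_iw_{i-1},\\
H_i&=\xi_i\eta_i+w_{i-1}+\theta(\xi_i)r_i,\qquad & w_i&=w_{i-1}+\pi(\xi_i)r_i .
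\end{aligned} \tag{3.1}$$

The last pair is

$$G_{n+1}=1,\qquad H_{n+1}=w_s. \tag{3.2}$$

The term $\xi_i\eta_i$ is the multiplier expression for the constraint $1-\xi_i^2\ge0$ in [13, (3.4)]. The purpose of the recursion is to let the single pair (3.2) enforce all $s$ stationarity equations.

Substituting $G_i\eta_i=r_i+\xi_iw_{i-1}$ into $G_iH_i$ and $\xi_iH_i$ gives the identities

$$w_i=G_iH_i+r_i,\qquad\eta_i=\xi_iH_i+(1-\xi_i\theta(\xi_i))\,r_i . \tag{3.3}$$

**LEMMA 2.** *Let $\mu\ge0$. The conditions*

$$G_j\ge0,\quad H_j\ge0,\quad G_jH_j=\mu,\qquad j\in P\cup\{n+1\}, \tag{3.4}$$

*hold if and only if $y=\mu$ and there are numbers $\lambda_i$ with*

$$\eta_i=\xi_i\lambda_i,\quad G_i\ge0,\quad\lambda_i\ge0,\quad G_i\lambda_i=\mu,\qquad i\in P. \tag{3.5}$$

*At such a point, any direction satisfying (2.1) for $j\in P\cup\{n+1\}$ has $dy=0$ and $dx_i\,df_i\le0$ for all $i\in P$.*

*Proof.* Suppose (3.4) holds, so that $w_s=\mu$. If $w_i=\mu$, then (3.3) gives $r_i=0$, and (3.1) gives $w_{i-1}=\mu$. By descending induction, all $r_i$ vanish and $y=\mu$. The second identity in (3.3) now gives (3.5) with $\lambda_i=H_i$.

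Conversely, suppose (3.5) holds and $w_{i-1}=\mu$. Then $r_i=\xi_i(G_i\lambda_i-\mu)=0$, so $w_i=\mu$ and $H_i=\xi_i^2\lambda_i+G_i\lambda_i=\lambda_i$. Starting from $w_0=y=\mu$, we obtain (3.4).

For the last assertion, differentiate (3.1) and (3.3), using $r_i=0$ and $d(G_iH_i)=0$:

$$dw_i=dr_i,\qquad dw_i=dw_{i-1}+\pi(\xi_i)\,dr_i .$$

The last pair gives $dw_s=0$. Hence all $dr_i$ vanish and $dy=0$. By (3.3), $d\eta_i=H_i\,d\xi_i+\xi_i\,dH_i$. Since $dG_i=-2\xi_i\,d\xi_i$, it follows that

$$dx_i\,df_i=-2\,d\xi_i\,d\eta_i=dG_i\,dH_i-2H_i(d\xi_i)^2\le0 .\qquad\square$$

Under Assumption A, Theorems 8 and 9 of [11] show that for each $\mu>0$ there is a unique $x^\mu\in\operatorname{int}X$ with

$$F_i(x^\mu)=\frac{\mu}{x_i^\mu-l_i}-\frac{\mu}{u_i-x_i^\mu},\qquad i=1,\dots,n, \tag{3.6}$$

where $\mu/\infty=0$, and that $x^\mu\to x^*$ as $\mu\to0$. This is the path followed by the explicit continuation algorithm of [11].

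**THEOREM 1.** *The polynomial reformulation (3.1)–(3.2) has size $n+1$ and is faithful. Suppose further that Assumption A holds, and form $\Phi$ with the equations $F_i(x)=0$, $i\in Q$, left unsmoothed. Then:*

(i) *for every $\mu>0$, the only solution of $\Phi(x,y,\mu)=0$ is $(x^\mu,\mu)$;*

(ii) *the Jacobian is nonsingular at this solution;*

(iii) *its inverse stays bounded as $\mu\to0$, whether or not $x^*$ is strictly complementary.*

*Proof.* For $\mu=0$, condition (3.5) says that $l_i\le x_i\le u_i$, with $f_i\ge0$ at $l_i$, $f_i\le0$ at $u_i$, and $f_i=0$ in between. Thus Lemma 2 gives (F1). Condition (F3) holds because $G>0$ over $\operatorname{int}X$.

A critical direction has $dx_i\,df_i\le0$ for $i\notin P$, directly from (2.1). By Lemma 2 it therefore has $dx^Tdf\le0$ and $dy=0$. Lemma 1 gives (F2).

For $\mu>0$, condition (3.5) says that $|\xi_i|<1$ and $\eta_i=\mu\xi_i/(1-\xi_i^2)$, which is (3.6) for $i\in P$. The other pairs give (3.6) for $i\notin P$. This proves (i).

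At a zero of $\phi$ with $\mu>0$ we have $(\phi_a,\phi_b)=2(b,a)/(a+b)$ with $a,b>0$. So a null vector of the Jacobian, with $df=F'(x)dx$, satisfies (2.1). As above, $dy=0$ and $dx^TF'(x)dx\le0$, whence $dx=0$. This proves (ii), and (iii) follows from Lemma 1(ii). □

Thus the explicit continuation algorithm, with its subproblems solved exactly, produces the same points $x^\mu$ from $n+1$ equations.

*Remark.* The choice of $\theta$ can prevent exponential growth along the recursion. Take $\pi(t)=2((1+t)/2)^p$ with $p\ge1$ and $2^p\ge s$. This is allowed because $\pi(-1)=0$ and $\pi(1)=2$. On $X$, the factors $\partial w_i/\partial w_{i-1}=1-\xi_i\pi(\xi_i)$ have modulus at most $1+2^{1-p}$, so their products are bounded by $e^2$. In the backward recursion $w_{i-1}=(1-\pi(\xi_i))w_i+\pi(\xi_i)G_iH_i$, the factors $1-\pi(\xi_i)$ have modulus at most 1.

## 4. Necessity of the Auxiliary Variable

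In the next two lemmas, $(G,H)$ is any faithful reformulation for $C$. Exchanging $G_j$ with $H_j$ affects none of our definitions.

For $v\in\mathbb R^n$, condition (F1) gives a unique complementary point $z(v)$ with $x-f=v$. Its $x$-part is the projection of $v$ on $C$. In particular $z(x)=(x,0,y(x))$ for $x\in C$.

**LEMMA 3.** *The map $z(\cdot)$ is locally Lipschitz. After exchanging the members of some pairs, the following hold for all $x\in C$.*

(i) *$H(z(x))=0$, and $G(z(x))>0$ if $x\in\operatorname{int}C$.*

(ii) *At $z(x)$ the linear map $dz\mapsto(dx,dH)$ is invertible, and*

$$df=K(x)\,dH,\qquad dG=\Lambda(x)\,dx+S(x)\,dH, \tag{4.1}$$

*where the $n\times N$ matrix $K(x)$ is continuous in $x$ and has rank $n$.*

(iii) *Let $A=\{j:G_j(z(x))=0\}$. The rows of $\Lambda(x)$ indexed by $A$ lie in $\mathcal N(x)$.*

(iv) *For each $\nu\in\mathcal N(x)$ there is $\beta\ge0$, supported in $A$, with $K(x)\beta=\nu$ and $\beta_j(S(x)\beta)_j=0$ for all $j$.*

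*Proof.* Consider $\Theta(z)=(x-f,\min(G,H))$ at a complementary point. A null vector of any element of its generalized Jacobian is critical and has $df=dx$. It therefore vanishes by (2.2). By Clarke's inverse function theorem [7], $\Theta$ has a Lipschitz local inverse. Hence $z(v)=\Theta^{-1}(v,0)$ is locally Lipschitz.

(i) By (F3), $(G_j-H_j)(z(x))$ does not vanish on the connected set $\operatorname{int}C$. We may assume it is positive there. Then $H(z(x))=0$ on $\operatorname{int}C$, and by continuity on $C$.

(ii) The $C^1$ map $(x-f,H)$ has a nonsingular derivative at $z(x)$, for the same reason as above. Its local inverse at $(v,0)$ defines a $C^1$ map $\tilde z(v)$, which agrees with $z(v)$ for $v\in C$ near $x$. At interior points, $\tilde z'$ has the form $d\mapsto(d,0,*)$. By continuity it has this form at $x$ too.

The kernel of $H'(z(x))$ is the range of $\tilde z'(x)$. Thus $dH=0$ implies $df=0$, and $(dx,dH)=0$ implies $dz=0$. This gives the invertibility and (4.1). Since $df$ is arbitrary, $K(x)$ has rank $n$.

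(iii) Row $j$ of $\Lambda(x)$ is the gradient of $G_j\circ\tilde z$. For $j\in A$ this function has a local minimum over $C$ at $x$.

(iv) For $\varepsilon>0$ the point $z(x-\varepsilon\nu)$ has the form $(x,\varepsilon\nu,*)$. Along some sequence $\varepsilon\to0$, the quotients $(z(x-\varepsilon\nu)-z(x))/\varepsilon$ converge to a direction $dz=(0,\nu,*)$. Put $\beta=dH=\lim H/\varepsilon$. Then $\beta\ge0$, it is supported in $A$, and $K(x)\beta=\nu$. For $j\in A$ we have $\beta_j(S(x)\beta)_j=\lim G_jH_j/\varepsilon^2=0$. □

Let $K_j(x)$ be the $j$th column of $K(x)$. Part (iv) writes a normal as a combination of columns. The next lemma shows that at a smooth boundary point a single column suffices.

**LEMMA 4.** *If $\mathcal N(x)$ is the ray generated by $\nu\ne0$, then some $K_j(x)$ is a positive multiple of $\nu$.*

*Proof.* We omit the argument $x$. By Lemma 3(iii), the rows of $\Lambda$ indexed by $A$ form a matrix $\lambda\nu^T$.

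Let $\zeta^T\nu>0$, and use (2.3) to choose a symmetric positive definite $M$ with $M\zeta=\nu$. For $b\ne0$ supported in $A$, consider the direction with $dH=b$ and $dx=M^{-1}Kb$. It satisfies

$$df=M\,dx,\qquad dG_A=(S_{AA}+\lambda\zeta^TK_A)\,b_A .$$

By (2.2) it is not critical, so $b_j\,dG_j>0$ for some $j\in A$. By the Fiedler–Pták characterization [8], $S_{AA}+\lambda\zeta^TK_A$ is a P-matrix. Thus for every nonempty $B\subseteq A$,

$$\det S_{BB}+\zeta^TK_B\operatorname{adj}(S_{BB})\lambda_B>0 .$$

We may add to $\zeta$ any vector orthogonal to $\nu$. Consequently

$$K_B\operatorname{adj}(S_{BB})\lambda_B\in\mathbb R\nu . \tag{4.2}$$

Call $j\in A$ *reachable* if there is a sequence $j_1,\dots,j_t=j$ in $A$ with $\lambda_{j_1}\ne0$ and $S_{j_{a+1}j_a}\ne0$ for all $a<t$. We show that $K_j\in\mathbb R\nu$ for such $j$, by induction on the least possible $t$.

Take a shortest sequence as the ordered set $B$. Minimality gives $\lambda_{j_a}=0$ for $a>1$, and $S_{j_aj_c}=0$ for $a>c+1$. Hence deleting the first row and last column of $S_{BB}$ leaves a triangular matrix, and the last entry of $\operatorname{adj}(S_{BB})\lambda_B$ is

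$$\pm\lambda_{j_1}\prod_{a<t}S_{j_{a+1}j_a}\ne0 .$$

The earlier columns of $K_B$ lie in $\mathbb R\nu$ by induction. So (4.2) gives $K_j\in\mathbb R\nu$.

Let $U$ be the set of unreachable indices in $A$. Then $\lambda_U=0$ and $S_{U,A\setminus U}=0$. In particular $S_{UU}$ is a principal submatrix of the P-matrix above. The vector $\beta$ of Lemma 3(iv) satisfies $\beta_j(S_{UU}\beta_U)_j=0$ for all $j\in U$, which forces $\beta_U=0$. Thus $\nu=K\beta$ is a nonnegative combination of columns parallel to $\nu$, and one of them must be a positive multiple of $\nu$. □

**THEOREM 2.** (i) *The least size of a faithful reformulation for the box $X$ is $n+1$ if $P\ne\emptyset$ and $Q=\emptyset$, and is $n$ otherwise.*

(ii) *If $C$ is compact, every faithful reformulation for $C$ has size at least $n+1$.*

*Proof.* (i) If $P=\emptyset$, the usual pairs have size $n$. If $P\ne\emptyset$ and $q\in Q$, substitute $y=f_q$ in (3.1) and delete the pair $(1,f_q)$. Lemma 2 still forces $f_q=0$ and $df_q=0$, so this reformulation of size $n$ is faithful.

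Now let $1\in P$ and $Q=\emptyset$. In view of Theorem 1 we need only exclude $N=n$. In that case $K(x)$ is invertible on $X$. On the relative interior of a facet with inner normal $\nu$, Lemma 4 shows that $K(x)^{-1}\nu$ is a positive multiple of a coordinate vector. By continuity, it is a positive multiple of one fixed coordinate vector on the whole facet.

Consider an edge on which $x_1$ runs through $[l_1,u_1]$ and every other variable is at a bound. Along it, columns $2,\dots,n$ of $K^{-1}$ are multiples of fixed, distinct coordinate vectors. Let $j$ be the remaining coordinate. Invertibility requires $(K^{-1})_{j1}\ne0$ on the whole edge. But this entry is nonnegative at $x_1=l_1$ and nonpositive at $x_1=u_1$, a contradiction.

(ii) Suppose $N=n$, and put $\psi(x)=K(x)^{-T}\mathbf 1\ne0$, where $\mathbf 1=(1,\dots,1)^T$. By Lemma 3(iv), $\psi(x)^T\nu\ge0$ for all $\nu\in\mathcal N(x)$. A variational inequality with a continuous map over a compact convex set is solvable [10], so $-\psi(x)\in\mathcal N(x)$ for some $x$. Then $-\|\psi(x)\|^2\ge0$, a contradiction. □

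## 5. Reformulations over Simple Polytopes

In Section 3, two opposite facets share one pair. We now show that any number of facets can share $n$ pairs, if a facet may use different pairs in different places.

Write a polyhedron irredundantly as $C=\{x:g_i(x)\ge0,\ i=1,\dots,\kappa\}$, where $g_i$ is affine with gradient $a_i$ and defines the facet $C_i$. We call $C$ *simple* if the active $a_i$ are linearly independent at every point.

**LEMMA 5.** *If $C$ is a simple polytope, there are compact sets $Z_{ij}$, $1\le j\le n$, with $C_i=\bigcup_jZ_{ij}$ and $Z_{ij}\cap Z_{i'j}=\emptyset$ for $i\ne i'$.*

*Proof.* Let $\Delta$ be the standard simplex with $n$ vertices. For $1\le t\le n$, let $Y_t$ be the space of $t$-tuples of points of $\Delta$ with pairwise disjoint supports. Bárány, Shlosman and Szűcs proved that $Y_t$ is nonempty and $(n-t-1)$-connected ([2, Lemma 1]; see also [4, Theorem 3.4]).

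We construct continuous maps $b_i:C_i\to\Delta$ whose values have disjoint supports at common points, by induction on the dimension of faces. A face of dimension $n-t$ lies in exactly $t$ facets. Their maps are already defined on its relative boundary, a sphere of dimension $n-t-1$ (empty if $t=n$), and give a map of that sphere into $Y_t$. By the cited result, this map extends over the face. Finally put $Z_{ij}=\{x\in C_i:b_{ij}(x)\ge1/n\}$. □

**THEOREM 3.** *Every simple polytope with nonempty interior in $\mathbb R^n$ has a faithful $C^\infty$ reformulation of size $2n$.*

*Proof.* Choose smooth functions $\chi_{ij}:\mathbb R^n\to[0,1]$ equal to 1 near $Z_{ij}$, whose supports are pairwise disjoint for each fixed $j$. Choose smooth $\beta_{ij}\ge0$ that are positive on $Z_{ij}$ and vanish wherever $\chi_{ij}<1$. Let $\chi_i,\beta_i\in\mathbb R^n$ be the corresponding vectors, and put $T_i=\operatorname{diag}(\chi_i)$ and $\sigma_i=\mathbf 1^T\beta_i$. Then $\sigma_i>0$ on $C_i$. Define

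$$\Gamma=\mathbf 1+\sum_i(g_i-1)\chi_i,\qquad W=\sum_ia_i\chi_i^T,$$

$$R_i=T_i(\|\beta_i\|^2I-\beta_i\beta_i^T)T_i,\qquad R=\sum_iR_i .$$

Each $R_i$ is symmetric positive semidefinite. Also $R\beta_i=0$, because $T_i\beta_i=\beta_i$ and $T_{i'}\beta_i=0$ for $i'\ne i$.

There is a neighbourhood of $C$ in which every $x\notin C$ has an index $i$ with $g_i(x)<0<\sigma_i(x)$. Otherwise a convergent subsequence of counterexamples would give a point of some $C_i$ with $\sigma_i=0$. Let $\omega$ be smooth, equal to 1 on $C$ and negative outside this neighbourhood. With $y\in\mathbb R^n$ and $\hat G=\Gamma(x)+R(x)y$, take the pairs

$$(\hat G_j,\ y_j),\qquad(\omega(x),\ (f-W(x)y)_j),\qquad j=1,\dots,n .$$

At every point we have

$$\beta_i^T\hat G=\sigma_ig_i . \tag{5.1}$$

Fix $x\in C$, and for each active $i$ put $A_i=\{j:\chi_{ij}(x)=1\}$. Then $\Gamma(x)\ge0$, and the indices of its zero components form the disjoint union $A$ of the $A_i$. If $v$ is supported in $A$, then $T_iv$ is its restriction to $A_i$ for active $i$, and is zero for other $i$. The equality case of the Cauchy–Schwarz inequality shows that, for such $v$,

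$$v^TRv=0\iff v=\sum_{i\text{ active}}c_i\beta_i,\quad\text{and then}\quad Wv=\sum_{i\text{ active}}c_i\sigma_ia_i . \tag{5.2}$$

*Conditions (F1) and (F3).* At a complementary point we have $\omega\ge0$ and $\hat G\ge0$, so (5.1) gives $x\in C$. Hence $f=Wy$. From $0=y^T\Gamma+y^TRy$ and (5.2) we get $y=\sum c_i\beta_i$ with $c_i\ge0$, and $f=\sum c_i\sigma_ia_i\in\mathcal N(x)$. Conversely, each $f\in\mathcal N(x)$ has exactly one such representation, and it gives a complementary point. This proves (F1). At interior points $y=0$ and $\Gamma>0$, which proves (F3).

*Condition (F2).* Let $dz$ be critical at a complementary point. Since $\hat G=\Gamma$ there, $dy$ is supported in $A$. For $j\in A$ every $\chi_{ij}$ equals 0 or 1 at $x$, so its gradient vanishes. The last $n$ pairs therefore give

$$df=W\,dy,\qquad dx^Tdf=\sum_{i\text{ active}}\delta_i\,dg_i,\qquad\text{where }\delta_i=\sum_{j\in A_i}dy_j .$$

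Suppose $c_i>0$. Then $\hat G_j=d\hat G_j=0$ whenever $\beta_{ij}>0$, while $d\beta_{ij}=0$ whenever $\beta_{ij}=0$. Differentiating (5.1) gives $dg_i=0$.

Suppose $c_i=0$. For $x'$ near $x$ we have $T_i(x')y=0$, and the rows of $R(x')$ indexed by $A_i$ are those of $R_i(x')$. Hence $d\hat G_j=dg_i+(R_i\,dy)_j$ for $j\in A_i$, and

$$0\ge\sum_{j\in A_i}dy_j\,d\hat G_j=\delta_i\,dg_i+dy^TR_i\,dy\ge\delta_i\,dg_i .$$

Together the two cases give $dx^Tdf\le0$. If $dx=df=0$, then $d\hat G=R\,dy$, so $dy^TR\,dy\le0$. Now (5.2) and the independence of the active $a_i$ give $dy=0$. Lemma 1 completes the proof. □

By Theorems 2 and 3, the least faithful size for a simple polytope always lies between $n+1$ and $2n$.

## 6. Globally Nonsingular Reformulations

The savings in Sections 3 and 5 are possible because a column $K_j(x)$ can turn from one normal to another as $x$ moves. Global nonsingularity prevents this. It makes every column the velocity field of a rigid motion.

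**LEMMA 6.** *If a reformulation is faithful and globally nonsingular, then*

$$K_j(x)=\Omega_jx+\tau_j,\qquad x\in C,\quad j=1,\dots,N,$$

*for constant vectors $\tau_j$ and constant skew-symmetric matrices $\Omega_j$.*

*Proof.* Fix $\bar x\in\operatorname{int}C$. By Lemma 3, at all points $z$ near $z(\bar x)$ we have $G>H$, and the derivative of $H$ with respect to $(f,y)$ is nonsingular. We claim that at these points

$$dH=0\ \Longrightarrow\ dx^Tdf\le0 . \tag{6.1}$$

The derivative of $z\mapsto(\phi(G_j,H_j,\mu))_j$ tends to $2H'(z)$ as $\mu\to0$. If (6.1) failed, then for small $\mu$ we could perturb $(df,dy)$ slightly to get a null vector of this derivative with $dx^Tdf>0$. Take $M$ from (2.3) and $F(x')=f+M(x'-x)$. The Jacobian of $\Phi$ then annihilates $(dx,dy)\ne0$, contrary to the hypothesis.

Now solve $H(x,f,y)=h$ for $(f,y)$, with $x$ in a small ball about $\bar x$ and $h$ near 0. Write the $f$-part as $V(x,h)$. Then $V(x,0)=0$ and $\partial_hV(x,0)=K(x)$. By (6.1), $d^T\partial_xV(x,h)\,d\le0$ for all $d$, so on this ball

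$$(V(x,h)-V(x',h))^T(x-x')\le0 .$$

Take $h=\pm\varepsilon e_j$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The two signs together give

$$(K_j(x)-K_j(x'))^T(x-x')=0 . \tag{6.2}$$

This is the classical condition for an infinitesimal rigid motion, and we recall the argument. Put $T(d)=K_j(\bar x+d)-K_j(\bar x)$. By (6.2), $T(d)^Td=0$ and $T(d)^Td'=-d^TT(d')$. Letting $d'$ run through small multiples of the coordinate vectors shows that $T$ is linear, and it is then skew-symmetric. Connectedness of $\operatorname{int}C$ and continuity extend the formula to all of $C$. □

**THEOREM 4.** *Let $C$ be closed and convex with nonempty interior. If $C$ has a faithful, globally nonsingular reformulation of size $N$, then $C$ is a polyhedron and*

$$N\ge\kappa+\ell ,$$

*where $\kappa$ is the number of facets and $\ell$ is the dimension of the lineality space $L$ of $C$. Every simple polyhedron with nonempty interior attains this bound.*

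*Proof.* Call a supporting half-space *tangent* if it supports $C$ at a point where $\mathcal N(x)$ is a ray. A closed convex set with nonempty interior is the intersection of its tangent half-spaces [15, Theorem 18.8]. Say that column $j$ *serves* a tangent half-space if $K_j(x)$ is a nonzero inner normal at such a point $x$. By Lemma 4, every tangent half-space is served.

A column serves at most one of them. Indeed, suppose $K_j$ is a nonzero inner normal at two such points $x,x'$. By Lemma 6,

$$0\le K_j(x)^T(x'-x)=K_j(x')^T(x'-x)\le0 .$$

So the supporting hyperplane at $x$ passes through $x'$, and it must be the unique supporting hyperplane there. Hence there are at most $N$ tangent half-spaces, and $C$ is a polyhedron.

To obtain the term $\ell$, fix a facet $C_i$. Its relative interior is covered by the convex sets

$$\{x\in\operatorname{ri}C_i:\ K_j(x)\text{ is a positive multiple of }a_i\},\qquad j=1,\dots,N .$$

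Let $J_i$ consist of those $j$ for which this set has dimension $n-1$. The sets with $j\in J_i$ cover a dense subset of $C_i$. Thus the $J_i$ are nonempty, and they are pairwise disjoint by the preceding paragraph.

For $j\in J_i$ we have $K_j(x)=\alpha_j(x)a_i$ on the whole facet, with $\alpha_j$ affine, and $\max_{j\in J_i}\alpha_j\ge0$ there. The linear parts of these $\alpha_j$, restricted to $L$, are linearly dependent. Otherwise some direction in $L$ would decrease all of them, and moving far enough along it would make all of them negative.

Hence there is $c\ne0$, supported in $J_i$, such that $\Omega=\sum_jc_j\Omega_j$ vanishes on $L$. For $v\in L$, the function $v^TK(x)c$ has gradient $-\Omega v=0$. It vanishes on $C_i$ because $a_i\perp L$, so it vanishes on $C$.

Let the columns of $B$ be a basis of $L$. The $\ell\times N$ matrix $B^TK(x)$ has rank $\ell$, and we have found $\kappa$ nonzero null vectors with disjoint supports. Therefore $N\ge\kappa+\ell$.

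For the converse we use the KKT system with its linear equations eliminated. Put $k=\kappa+\ell-n$. Since the $a_i$ span $L^\perp$, there is a linear map $\lambda(f,y)$ such that, for each $f\perp L$, the map $y\mapsto\lambda(f,y)$ is a bijection of $\mathbb R^k$ onto the solutions of $\sum_i\lambda_ia_i=f$. Take the $\kappa$ pairs $(g_i(x),\lambda_i(f,y))$ and the $\ell$ plain equations $B^Tf=0$. Condition (F3) is clear, and (F1) follows from simplicity.

A critical direction at a complementary point, or a null vector of the Jacobian of $\Phi$ at any point, satisfies $B^Tdf=0$ and $dg_i\,d\lambda_i\le0$ for all $i$. Hence

$$dx^Tdf=\sum_idg_i\,d\lambda_i\le0 .$$

If $df=F'(x)dx$, this gives $dx=df=0$. For a null vector of the Jacobian, $d\lambda=0$ then follows from $\phi_b>0$. For a critical direction, $d\lambda$ is supported on the active indices and $\sum_id\lambda_i\,a_i=0$, so again $d\lambda=0$. In both cases $dy=0$. This proves (F2) and global nonsingularity. □

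**COROLLARY.** *The least size of a faithful, globally nonsingular reformulation for the box $X$ is $n+s$. It is attained by the system of Jian, Mo and Li.*

*Proof.* The box is simple, with $\kappa=n-|Q|+s$ and $\ell=|Q|$. The system built from (1.4) is the one in the last part of the preceding proof, for a particular choice of $\lambda(f,y)$. □

**EXAMPLE.** Condition (F2) cannot be omitted from Theorem 4. For the unit ball, take the pair $(1-\|x\|^2,\ y)$ and the plain equations $f+y_+^2x=0$, where $y_+=\max(y,0)$. Conditions (F1) and (F3) hold. A null vector of the Jacobian of $\Phi$ satisfies

$$(F'(x)+y_+^2I)\,dx+2y_+x\,dy=0,\qquad\phi_b\,dy=2\phi_a\,x^Tdx .$$

Multiplying the first equation by $dx^T$ and using the second gives $dx=0$, and then $dy=0$. So this reformulation is globally nonsingular, although the ball is not a polyhedron. It violates (F2) at the points with $\|x\|=1$ and $f=0$.

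## 7. Concluding Remarks

Among faithful reformulations for a box with $s\ge1$ and no free variable, the least number of auxiliary variables is 1. If the Jacobian must also be nonsingular everywhere, the least number is $s$, and no nonlinear choice of $G,H$ improves on [11]. For comparison, every linear extended formulation of the $n$-cube needs $2n$ inequalities [9]. The nonlinearity of (3.1) is likewise essential: if $G,H$ are affine and faithful, then $K$ is constant and the proof of Theorem 4 applies unchanged.

For $s\ge2$, the Corollary implies that the system of Section 3 has a singular Jacobian somewhere off the path, for some $F$ and $\mu$. It is therefore meant for methods that stay near the path. We have made no numerical comparison with the system of [11].

Two questions remain open. We do not know the exact faithful size, between $n+1$ and $2n$, for a general simple polytope. Nor do we know whether Theorem 4 remains true without (F3).
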